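\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}

\title{Smooth Robust Tensor Completion Revisited:\\ Short Convergence Proof for tenPAM with the Exact Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

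\begin{document}
\maketitle

\begin{abstract}
Smooth robust tensor completion (SRTC) splits a partially observed video into a low-rank background and a foreground of small total variation. Shen, Xie, and Kong solve this model by tensor proximal alternating minimization (tenPAM). Their main theorem asserts that, from any initial point, the iterates have finite length and converge to a critical point. However, the theorem cannot be proved as stated, because it is false: on a static scene with changing illumination the iterates can tend to infinity, even from the recommended initial points. This paper gives a short proof that all conclusions of the theorem hold for every run that does not tend to infinity, and in particular for every bounded run. That condition is also necessary. The proof absorbs the constraints and the total variation term into one real-analytic function on a Euclidean space. The classical \L{}ojasiewicz gradient inequality and one telescoping sum then replace the nonsmooth Kurdyka--\L{}ojasiewicz theory.
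\end{abstract}

\noindent\textbf{Keywords:} Robust Tensor Completion, Tensor Proximal Alternating Minimization (tenPAM), Analytic Lifting, \L{}ojasiewicz Inequality, Finite Length.

\section*{Nomenclature}
\begin{tabular}{@{}ll}
$H,W,T,N$ & Frame height, frame width, number of frames, and $N=HWT$\\
$\cF,\Omega$ & Data tensor and positions at which it is observed\\
$\cX,\cS$ & Completed video and its foreground\\
$\bP_n,\Pi$ & Rank-$r_n$ projector of mode $n$, and the product of the three projectors\\
$\bD$ & Periodic difference operator in all three directions\\
$\lambda,\rho$ & Positive weights of the total variation and proximal terms\\
$z$ & The five blocks $(\bP_1,\bP_2,\bP_3,\cS,\cX)$\\
$h,G,\Phi$ & Fitting error, objective, and analytic lifting of the objective\\
$d_k,e_k$ & Step length and objective gap at iteration $k$
\end{tabular}

\section{Introduction}\label{sec:intro}
Moving objects in a video are commonly found by removing a low-rank background \citep{candes2011}. When some pixels are missing, the video has to be completed at the same time. The SRTC model of \citet{shen2022} does both, using a Tucker model for the background and total variation for the foreground, and their tenPAM algorithm minimizes the resulting objective one block at a time.

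The main theorem of that work is its Global Convergence theorem (Theorem~18).\footnote{Statement numbers refer to arXiv:2203.16328, which is the text examined here.} It claims that, for every initial point with finite objective value, (i) the iterates converge, (ii) their limit is a critical point, and (iii) their trajectory has finite length. The argument derives a bound on the iterates, computes Lipschitz constants and subgradient estimates, verifies the Kurdyka--\L{}ojasiewicz (K\L) property, and finally appeals to the framework of \citet{bolte2014}. The bound on the iterates is incorrect, and so is the theorem.

The aim of this paper is to prove (i)--(iii), by a simpler route, in every case in which they are true. Its contributions are the following:
\begin{itemize}
\item Prove that (i)--(iii) hold if and only if the iterates do not tend to infinity (Theorem~\ref{thm:main}). The data, mask, ranks, parameters, and initial point are arbitrary. The only non-elementary tool is the gradient inequality for real-analytic functions.
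\item Show that the iterates can tend to infinity for every $\lambda,\rho>0$, from an open set of initial points and from the recommended ones (Theorem~\ref{thm:escape}). An explicit $5\times5\times2$ instance is included.
\end{itemize}

Section~\ref{sec:background} fixes notation and reviews earlier arguments. Section~\ref{sec:method} recalls the model and puts all updates of tenPAM in one form. Section~\ref{sec:convergence} contains the convergence proof, Section~\ref{sec:counter} the counterexample, and Section~\ref{sec:conclusion} the conclusion.

\section{Notation and Research Background}\label{sec:background}
Section~\ref{subsec:notation} collects the notation, Section~\ref{subsec:related} credits the ideas used later, and Section~\ref{subsec:gap} describes what the existing analysis leaves open.

\subsection{Notation and Tensor Basis}\label{subsec:notation}
The symbol $\|\cdot\|$ is the Euclidean (Frobenius) norm of a vector, matrix, tensor, or tuple of these. The adjoint of a linear map is marked by $\top$, the identity is $I$, and $\one$ is an all-ones array. The product $\cY\times_n\bP$ applies the matrix $\bP$ to each mode-$n$ fiber of $\cY\in\R^{H\times W\times T}$. The multilinear rank of $\cY$ lists the ranks of its three unfoldings. The map $\cP_\Omega$ sets the entries outside $\Omega$ to zero. The map $\bD:\R^{H\times W\times T}\to\R^{3N}$ lists the periodic forward differences in all three directions. Thus $\|\bD\cS\|_1$ is the anisotropic total variation, and it vanishes exactly when $\cS$ is constant.

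\subsection{Related Work}\label{subsec:related}
Three lines of research are relevant here.

\subsubsection{Convergence of Descent Methods}
\citet{loj1963} introduced the gradient inequality, and \citet{absil2005} used it with a telescoping sum to prove convergence of descent methods for analytic costs. For nonsmooth costs, the standard framework is due to \citet{attouch2010,attouch2013} and \citet{bolte2014}. It rests on a nonsmooth K\L{} inequality \citep{bolte2007}. The closest result to ours is \citet[Theorem~9]{attouch2010}, by which a two-block proximal alternating sequence either tends to infinity or has finite length. \citet{xu2018} applies the framework to the projectors of a Tucker decomposition. The usual proofs use a recursion between two consecutive step lengths; a one-step estimate, close in spirit to \eqref{eq:telescope} below, appears in \citet{yang2026}.

\subsubsection{Smooth Parametrizations}
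Removing bound constraints by a trigonometric substitution is an old device \citep{box1966}. Smooth parametrizations of constraint sets are studied by \citet{levin2022}, and those of $\ell_1$ penalties by \citet{ouyang2024}. Potentials containing a dual variable are also familiar in K\L{} arguments \citep{bot2019}. Below, the substitution is applied to the dual variable of the total variation, and only inside the proof.

\subsubsection{Unattained Infima}
Low-rank fitting problems can have no minimizer, in which case minimizing sequences diverge \citep{paatero2000,desilva2008}. Our counterexample is of this type. It amounts to fitting an additive table by a constant plus a rank-one matrix, that is, by the shifted multiplicative model of \citet{seyedsadr1992}.

\subsection{Research Gap Identification}\label{subsec:gap}
The first gap concerns correctness. Write $G_k$ for the objective value at iteration $k$. Proposition~8 of \citet{shen2022} bounds the iterates by summing $\rho\|\cS^{k+1}-\cS^k\|\le G_k-G_{k+1}$. Sufficient decrease gives only $\rho\|\cS^{k+1}-\cS^k\|^2\le G_k-G_{k+1}$, and square-summable steps do not keep a sequence bounded.

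The second gap concerns simplicity. Once a cluster point is assumed, convergence can be recovered from the general theory of \citet{attouch2013}. That route needs the calculus of limiting subdifferentials, semi-algebraic geometry, the nonsmooth K\L{} inequality, and an abstract convergence theorem. The proof in Sections~\ref{sec:method} and~\ref{sec:convergence} uses none of these, and no lemma of \citet{shen2022}.

\section{Model and Algorithm}\label{sec:method}
Section~\ref{subsec:model} states the objective. Section~\ref{subsec:alg} states the iteration and shows that its five updates are of the same type.

\subsection{SRTC Model}\label{subsec:model}
Let $(I_1,I_2,I_3)=(H,W,T)$ and $1\le r_n<I_n$. The variable $z=(z_1,\dots,z_5)=(\bP_1,\bP_2,\bP_3,\cS,\cX)$ ranges over the closed set $\M=\M_1\times\dots\times\M_5$, where
\begin{gather*}
\M_n=\{\bP\in\R^{I_n\times I_n}:\bP=\bP^\top=\bP^2,\ \operatorname{Tr}\bP=r_n\},\quad n=1,2,3,\\
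\M_4=\R^{H\times W\times T},\qquad \M_5=\{\cX:\cP_\Omega\cX=\cP_\Omega\cF\}.
\end{gather*}
Here $\bP_n$ is the matrix $\mathbf U^{(n)}\mathbf U^{(n)\top}$ of \citet{shen2022}. Put $\Pi\cY=\cY\times_1\bP_1\times_2\bP_2\times_3\bP_3$; for $z\in\M$ this is an orthogonal projection. The objective is
\[
G(z)=h(z)+\lambda\|\bD\cS\|_1\quad(z\in\M),\qquad h(z)=\|(I-\Pi)(\cX-\cS)\|^2,
\]
with $G=+\infty$ outside $\M$. The function $h$ is a polynomial, and $G$ is nonnegative and continuous on $\M$.

\subsection{Tensor Proximal Alternating Minimization Algorithm}\label{subsec:alg}
Let $z^0\in\M$, and write $z^{k,i}(u)=(z_1^{k+1},\dots,z_{i-1}^{k+1},u,z_{i+1}^k,\dots,z_5^k)$. One iteration of tenPAM is
\begin{align}
\bP_n^{k+1}&\in\operatorname*{arg\,min}_{\bP\in\M_n}\ G(z^{k,n}(\bP))+\rho\|\bP-\bP_n^k\|^2,\qquad n=1,2,3,\label{eq:P}\\
\cS^{k+1}&=\operatorname*{arg\,min}_{\cS\in\M_4}\ \|\cX^k-\cS-\Pi^{k+1}(\cX^k-\cS^k)\|^2+\lambda\|\bD\cS\|_1+\rho\|\cS-\cS^k\|^2,\label{eq:S}\\
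\cX^{k+1}&=\operatorname*{arg\,min}_{\cX\in\M_5}\ \|\cX-\cS^{k+1}-\Pi^{k+1}(\cX^k-\cS^{k+1})\|^2+\rho\|\cX-\cX^k\|^2,\label{eq:X}
\end{align}
where $\Pi^{k+1}$ is formed from the new projectors. As in the original analysis, the subproblems are solved exactly and the iteration is not stopped. Ties in \eqref{eq:P} may be broken in any way. We call $\{z^k\}_{k\ge0}$ a \emph{tenPAM sequence}.

\begin{proposition}\label{prop:form}
For $i=1,\dots,5$ there is a symmetric operator $Q_i^k$ with $\rho I\preceq Q_i^k\preceq(1+\rho)I$ such that
\begin{equation}\label{eq:block}
z_i^{k+1}\in\operatorname*{arg\,min}_{u\in\M_i}\ G(z^{k,i}(u))+\langle u-z_i^k,\,Q_i^k(u-z_i^k)\rangle .
\end{equation}
\end{proposition}
\begin{proof}
For $i\le3$ take $Q_i^k=\rho I$. For $i=4,5$ take $Q_i^k=\rho I+\Pi^{k+1}$, and rewrite the first terms of \eqref{eq:S} and \eqref{eq:X} by the Pythagorean identity $\|\cY-\Pi\cY'\|^2=\|(I-\Pi)\cY\|^2+\|\Pi(\cY-\cY')\|^2$.
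\end{proof}

\section{Convergence Analysis of tenPAM Algorithm}\label{sec:convergence}
This section proves two lemmas and then the main theorem. We begin with the notion of criticality and the one external result that is needed.

\begin{definition}[Critical point]
A point $z^*\in\M$ is \emph{Fr\'echet critical}, written $0\in\hat\partial G(z^*)$, if $G(z)\ge G(z^*)-o(\|z-z^*\|)$ as $z\to z^*$ in $\M$.
\end{definition}
The limiting subdifferential $\partial G$ contains $\hat\partial G$ by definition. Such a point therefore satisfies $0\in\partial G(z^*)$, which is criticality in the sense of \citet{shen2022}.

The gradient inequality of \citet{loj1963} says that if $f$ is real-analytic on a Euclidean space, then every point $\bar y$ has an open neighborhood on which $|f-f(\bar y)|^\theta\le C\|\nabla f\|$, for some $C>0$ and $\theta\in[\frac12,1)$. We use its standard form for compact sets.

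\begin{proposition}\label{prop:loj}
Let $f$ be real-analytic, $K$ compact, and $c\in\R$. There are $C,\varepsilon>0$ and $\theta\in[\frac12,1)$ such that $|f(y)-c|^\theta\le C\|\nabla f(y)\|$ for all $y\in K$ with $|f(y)-c|<\varepsilon$.
\end{proposition}
\begin{proof}
Cover $K\cap f^{-1}(c)$ by finitely many of the neighborhoods above, centered at points of this set, and take the largest $C$ and $\theta$. The uncovered part of $K$ is compact, so $|f-c|\ge\varepsilon$ there for some $\varepsilon\in(0,1]$.
\end{proof}

From now on $\{z^k\}$ is any tenPAM sequence, and $d_k=\|z^{k+1}-z^k\|$.

\begin{lemma}[Sufficient decrease]\label{lem:decrease}
For all $k$, $\ \rho d_k^2\le G(z^k)-G(z^{k+1})$.
\end{lemma}
\begin{proof}
Compare the minimizer in \eqref{eq:block} with $u=z_i^k$, and add the five inequalities.
\end{proof}

Hence $G(z^k)$ decreases to a limit $G_\infty\ge0$. Both $e_k=G(z^k)-G_\infty$ and $d_k$ tend to zero. The second lemma bounds the gap by the step. Its idea is that $|s|=\max_\phi s\sin\phi$, and that the derivative in $\phi$ vanishes at a maximizer. The variable $\phi$ thus makes the objective analytic while adding nothing to the gradient.

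\begin{lemma}[Gap bound]\label{lem:gap}
For each $R>0$ there are $C>0$ and $\theta\in[\frac12,1)$ such that $e_{k+1}^\theta\le Cd_k$ for all sufficiently large $k$ with $\|z^k\|\le R$.
\end{lemma}
\begin{proof}
Define analytic maps $\gamma_i$ from Euclidean spaces into $\M_i$ by
\[
\gamma_n(\xi_n)=\exp(\xi_n)\,\mathbf E_n\exp(-\xi_n)\quad(n\le3),\qquad
\gamma_4(\xi_4)=\xi_4,\qquad
\gamma_5(\xi_5)=\xi_5+\cP_\Omega(\cF-\xi_5),
\]
where $\xi_1,\xi_2,\xi_3$ are skew-symmetric and $\mathbf E_n\in\M_n$ is fixed. Every element of $\M_n$ is conjugate to $\mathbf E_n$ by a rotation, and every rotation is the exponential of a skew-symmetric matrix of operator norm at most $\pi$. So $z^{k+1}=\gamma(\xi)$ with $\xi_1,\xi_2,\xi_3$ of this kind, $\xi_4=\cS^{k+1}$, and $\xi_5=\cX^{k+1}$. With the sine taken entrywise, the function
\[
\Phi(\xi,\phi)=h(\gamma(\xi))+\lambda\langle\sin\phi,\bD\xi_4\rangle,\qquad\phi\in\R^{3N},
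\]
is real-analytic and does not depend on $k$.

Let $\|z^k\|\le R$ and $d_k\le1$. The smooth part of \eqref{eq:block} has, at the minimizer, the gradient
\[
g_i=\nabla_ih\big(z^{k,i}(z_i^{k+1})\big)+2Q_i^k(z_i^{k+1}-z_i^k).
\]
The point $z^{k,i}(z_i^{k+1})$ is within $d_k$ of both $z^k$ and $z^{k+1}$. If $L$ is a Lipschitz constant of the polynomial map $\nabla h$ on the ball of radius $R+1$, then
\begin{equation}\label{eq:lip}
\|\nabla_ih(z^{k+1})-g_i\|\le(L+2+2\rho)\,d_k .
\end{equation}

For $i\ne4$, substituting $u=\gamma_i(\cdot)$ turns \eqref{eq:block} into a smooth unconstrained problem minimized at $\xi_i$. Thus $\gamma_i'(\xi_i)^\top g_i=0$. For $i=4$ the problem is convex, and its optimality condition is $g_4+\lambda\bD^\top w=0$ for some $w\in[-1,1]^{3N}$ with $w_j=\operatorname{sign}(\bD\xi_4)_j$ whenever $(\bD\xi_4)_j\ne0$. Take $\phi=\arcsin w$. For each $j$, either $\cos\phi_j=0$ or $(\bD\xi_4)_j=0$. Therefore, at $(\xi,\phi)$,
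\[
\Phi=G(z^{k+1}),\qquad\nabla_\phi\Phi=0,\qquad
\nabla_{\xi_i}\Phi=\gamma_i'(\xi_i)^\top\big(\nabla_ih(z^{k+1})-g_i\big)\quad(i=1,\dots,5).
\]
All these points $(\xi,\phi)$ lie in a compact set $K$ independent of $k$, on which the $\gamma_i'$ are bounded. By \eqref{eq:lip}, $\|\nabla\Phi(\xi,\phi)\|$ is at most a constant times $d_k$. Since $e_{k+1}\to0$, Proposition~\ref{prop:loj} with $f=\Phi$ and $c=G_\infty$ gives the claim.
\end{proof}

The two lemmas yield the main theorem.

\begin{theorem}[Convergence]\label{thm:main}
Let $\{z^k\}$ be a tenPAM sequence from any initial point with $G(z^0)<\infty$. Then either $\|\cS^k\|+\|\cX^k\|\to\infty$, or there is $z^*\in\M$ such that
\begin{enumerate}[label=(\roman*)]
\item $z^k\to z^*$;
\item $0\in\hat\partial G(z^*)\subseteq\partial G(z^*)$;
\item $\sum_{k\ge0}\|z^{k+1}-z^k\|<\infty$.
\end{enumerate}
Thus (i)--(iii) hold if and only if $\{(\cS^k,\cX^k)\}$ has a bounded subsequence.
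\end{theorem}
\begin{proof}
Suppose the first alternative fails. Projectors are bounded, so there is $R$ with $\|z^k\|\le R-1$ for infinitely many $k$. Take $C$ and $\theta$ from Lemma~\ref{lem:gap}.

\emph{Parts (i) and (iii).} Put $\delta_k=\sqrt{e_k-e_{k+1}}$, so that $\sqrt\rho\,d_k\le\delta_k$ by Lemma~\ref{lem:decrease}. Let $k$ be large with $\|z^k\|\le R$. Since $s\mapsto s^\theta$ is subadditive, $\delta_k\le1$, and $2\theta\ge1$,
\[
e_k^\theta\le e_{k+1}^\theta+\delta_k^{2\theta}\le C'\delta_k,\qquad C'=1+C/\sqrt\rho .
\]
If $\delta_k>0$, concavity of $s\mapsto s^{1-\theta}$ gives $e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}\delta_k^2\ge(1-\theta)\delta_k/C'$. Hence
\begin{equation}\label{eq:telescope}
d_k\le C''\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big),\qquad C''=\frac{C'}{(1-\theta)\sqrt\rho},
\end{equation}
and this is also true if $\delta_k=0$. Choose a large $k_0$ with $\|z^{k_0}\|\le R-1$ and $C''e_{k_0}^{1-\theta}\le1$. If $z^{k_0},\dots,z^k$ have norm at most $R$, then summing \eqref{eq:telescope} gives $d_{k_0}+\dots+d_k\le1$, so $\|z^{k+1}\|\le R$ as well. By induction, $\sum_{k\ge k_0}d_k\le1$. This proves (iii), and (i) follows because $\M$ is closed.

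\emph{Part (ii).} Let $z^{*,i}(u)$ be $z^*$ with block $i$ replaced by $u\in\M_i$. Letting $k\to\infty$ in \eqref{eq:block} gives $G(z^*)\le G(z^{*,i}(u))+(1+\rho)\|u-z_i^*\|^2$. Since $h$ is smooth and the total variation involves only one block, as $z\to z^*$ in $\M$ we have
\[
G(z)-G(z^*)=\sum_{i=1}^5\big[G(z^{*,i}(z_i))-G(z^*)\big]+O(\|z-z^*\|^2)\ge-O(\|z-z^*\|^2).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:ridge}
A small change to the model gives convergence from every initial point. Add $\eta(\|\cS\|^2+\|\cX\|^2)$, with any $\eta>0$, to $h$ and to the objectives in \eqref{eq:S} and \eqref{eq:X}. All the proofs above are unchanged. Now $\eta(\|\cS^k\|^2+\|\cX^k\|^2)\le G(z^0)$, which excludes the first alternative.
\end{remark}

\section{Counterexample Studies}\label{sec:counter}
This section shows that, for the original model, the first alternative of Theorem~\ref{thm:main} does occur. Take $r_3=1$, as \citet{shen2022} do, and any $r_1,r_2,\lambda,\rho$. Consider a static scene with an additive change of illumination,
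\begin{equation}\label{eq:data}
\cF(x,y,t)=m+a_x+b_t,
\end{equation}
where $m\in\R$, and $a\in\R^H$ and $b\in\R^T$ are nonzero vectors with zero sum. Assume that $\Omega$ contains four positions $(x_i,y_0,t_j)$, $i,j\in\{1,2\}$, with $a_{x_1}\ne a_{x_2}$ and $b_{t_1}\ne b_{t_2}$.

\citet{shen2022} recommend two initial points. Both take $\cX^0=\cP_\Omega\cF$ and obtain $\Pi^0$ from a Tucker fit of $\cX^0$. We allow the truncated higher-order SVD or any fit that is at least as accurate. Their Algorithm~2 then sets $\cS^0=\cX^0-\Pi^0\cX^0$, while the proof of their Proposition~8 sets $\cS^0=0$.

\begin{theorem}[Escape to infinity]\label{thm:escape}
For the data \eqref{eq:data} there is $\varepsilon>0$, independent of $m$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The set $\{z\in\M:G(z)<\varepsilon\}$ is nonempty and open in $\M$. Every tenPAM sequence starting in it satisfies $\|\cS^k\|+\|\cX^k\|\to\infty$.
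\item If the mask $\cP_\Omega\one$ has multilinear rank at most $(r_1,r_2,1)$ and $m$ is large enough, then both recommended initial points lie in this set.
\end{enumerate}
\end{theorem}
Both assumptions on $\Omega$ hold when no pixel is missing. They also hold when the missing entries are fewer than $\min(r_1,r_2)$ dead pixels, each absent from every frame.

\begin{proof}
\emph{(i)} First, $G>0$ everywhere. If $G(z)=0$, then $\cS$ is constant and $\cX-\cS=\Pi(\cX-\cS)$, so the mode-3 unfolding of $\cX-\cS$ has rank at most one. But the four observed positions give it the minor $\pm(a_{x_1}-a_{x_2})(b_{t_1}-b_{t_2})\ne0$, whatever the constant is.

Second, $\inf G=0$. For $\mu>0$ let $\cL_\mu$ be the rank-one tensor with entries $(\mu+a_x)(\mu+b_t)/\mu$. Then
\begin{equation}\label{eq:approx}
\|\cF-(m-\mu)\one-\cL_\mu\|=\kappa/\mu,\qquad\kappa=\sqrt W\,\|a\|\,\|b\| .
\end{equation}
Taking $\cX=\cF$, $\cS=(m-\mu)\one$, and projectors with $\Pi\cL_\mu=\cL_\mu$ gives $G\le\kappa^2/\mu^2$.

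A lower semicontinuous semi-algebraic function takes only finitely many values on its Clarke critical points, which include its Fr\'echet critical points \citep[Corollary~9]{bolte2007}. This applies to $G$, which is continuous and piecewise polynomial on the algebraic set $\M$. As these values are positive, there is $\varepsilon>0$ such that no Fr\'echet critical point has $G<\varepsilon$. Adding one constant to $\cF$, $\cX$, and $\cS$ leaves $G$ unchanged, so the same $\varepsilon$ serves for all $m$. If $G(z^0)<\varepsilon$, any limit would have $G<\varepsilon$ by Lemma~\ref{lem:decrease}. Only the first alternative of Theorem~\ref{thm:main} remains.

\emph{(ii)} The tensor $\cP_\Omega\cL_m$ arises from the mask by diagonal scalings in modes 1 and 3, so its multilinear rank is at most $(r_1,r_2,1)$. By \eqref{eq:approx} it is within $\kappa/m$ of $\cX^0$. For the truncated higher-order SVD, the Eckart--Young theorem in each mode gives
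\begin{equation}\label{eq:hosvd}
\|\cX^0-\Pi^0\cX^0\|^2\le\sum_{n=1}^3\|\cX^0-\cX^0\times_n\bP_n^0\|^2\le3\kappa^2/m^2 .
\end{equation}
A more accurate fit obeys the same final bound. The objective values of the two initial points are $\lambda\|\bD(\cX^0-\Pi^0\cX^0)\|_1$ and $\|\cX^0-\Pi^0\cX^0\|^2$. Both tend to zero as $m\to\infty$.
\end{proof}

For full observation, Appendix~A finds an explicit $\varepsilon$ by linear algebra alone.

\section{Conclusion}\label{sec:conclusion}
A tenPAM sequence has finite length and converges to a critical point unless it tends to infinity. The proof needs the Pythagorean identity, an analytic lifting, the classical gradient inequality, and a telescoping sum. The exception cannot be removed, because total variation does not control the mean of the foreground, and the background can compensate as that mean drifts. A ridge term of any positive weight prevents the drift.

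\appendix
\section*{Appendix A. Additional Theoretical Results}
\subsection*{Appendix A1. An Explicit Threshold}
\begin{proposition}\label{prop:explicit}
For the data \eqref{eq:data} with $r_3=1$ and no missing pixels, every Fr\'echet critical point $z$ satisfies
\[
G(z)\ge\varepsilon_0:=\min\Big\{\frac{\lambda^2}{4N},\ WT\|a\|^2,\ HW\|b\|^2\Big\}.
\]
Hence Theorem~\ref{thm:escape} holds with $\varepsilon=\varepsilon_0$.
\end{proposition}
\begin{proof}
Along any smooth curve in $\M$ through $z$, the derivative of $G$ at $z$ vanishes if it exists. Let $\cE=(I-\Pi)(\cF-\cS)$. The curves $\cS+\tau\one$ and $(1+\tau)\cS$ give
\[
\langle\cE,\one\rangle=0,\qquad2\langle\cE,\cS\rangle=\lambda\|\bD\cS\|_1 .
\]
If $c$ is an entry of $\cS$, then $\|\cS-c\one\|\le\sqrt N\|\bD\cS\|_1$ because the grid is connected. Thus $\lambda\|\bD\cS\|_1\le2\sqrt N\|\cE\|\,\|\bD\cS\|_1$. For nonconstant $\cS$ this gives $G(z)\ge\|\cE\|^2\ge\lambda^2/(4N)$.

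Now let $\cS=(m-\mu)\one$ with $\mu\in\R$. Write $\bP_3=vv^\top$ and $\nu=\one/\sqrt W\in\R^W$. The $H\times T$ matrix $\bB=\sqrt W(\mu\one\one^\top+a\one^\top+\one b^\top)$ has rank two, and
\[
G(z)=\|\bB\|^2-\|\bP_1\bB v\|^2\,\|\bP_2\nu\|^2 .
\]
If the product vanishes, then $G(z)=\|\bB\|^2\ge WT\|a\|^2$. Assume it does not.

For skew-symmetric $\xi$, the derivative of $\|\bP u\|^2$ along $\exp(\tau\xi)\bP\exp(-\tau\xi)$ at $\tau=0$ is $2\langle u,\xi\bP u\rangle$. It vanishes for all $\xi$ only if $\bP u\in\{0,u\}$. Hence $\bP_1\bB v=\bB v\ne0$ and $\bP_2\nu=\nu$. Varying $v$ on the unit sphere shows that $\bB^\top\bP_1\bB v=\bB^\top\bB v$ is parallel to $v$. So $v$ is a right singular vector of $\bB$, the matrix $\bB(I-vv^\top)=\sigma pq^\top$ is the other singular component, and $G(z)=\sigma^2$.

The condition $\langle\cE,\one\rangle=0$ now forces $p\perp\one$ or $q\perp\one$. We have $p\in\operatorname{span}\{\one,a\}$ and $q\in\operatorname{span}\{\one,b\}$. In the first case $p=\pm a/\|a\|$ and $\sigma^2=\|\bB^\top p\|^2=WT\|a\|^2$. In the second, $q=\pm b/\|b\|$ and $\sigma^2=\|\bB q\|^2=HW\|b\|^2$.
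\end{proof}

\subsection*{Appendix A2. A Small Instance}
Take $H=W=5$, $T=2$, $a=(1,-1,0,0,0)$, $b=(1,-1)$, and no missing pixels. The settings of \citet{shen2022} give ranks $(4,4,1)$ and $\rho=0.001$, and their convergence experiment uses $\lambda=0.5$. Then $\varepsilon_0=1/800$ and $\kappa^2=20$.

With $\cS^0=0$, inequality \eqref{eq:hosvd} gives $G(z^0)\le60/m^2$. This is below $\varepsilon_0$ for $m=250$, so tenPAM diverges on a video with integer grey levels between 248 and 252. With $\cS^0=\cX^0-\Pi^0\cX^0$, the bound $\|\bD\cY\|_1\le6\sqrt N\|\cY\|$ gives $G(z^0)\le165/m$, so tenPAM diverges for $m=2\cdot10^5$.

\end{document}
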